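# Positivity for Linear Recurrences with Several Simple Dominant Eigenvalues Is coNEXP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Ibrahim proved that sequences of contracted cones decide the positivity of P-finite sequences with several simple dominant eigenvalues, under asymptotic conditions on the eigenvalues and on the direction of the solution.

We show that this decidable problem is coNEXP-hard when the order of the recurrence is part of the input. This holds even if all the eigenvalues are simple and the sequence is promised to tend to 1. It follows, without any unproved hypothesis, that there is an $\epsilon>0$ such that infinitely many instances of size $\sigma$ require time $2^{\sigma^\epsilon}$. Positivity proofs need the same length in every sound system with polynomial-time verification.

In contrast, when 1 is the only dominant eigenvalue and is simple, positivity of sequences tending to 1 is decidable in polynomial space.

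## 1 Introduction

Consider a *P-finite* sequence $(u_n)$, given by rational initial values $u_0,\dots,u_{d-1}$ and a recurrence
$$p_d(n)u_{n+d}=p_{d-1}(n)u_{n+d-1}+\dots+p_0(n)u_n,\qquad n\in\mathbb N,\tag{1}$$
where $p_i\in\mathbb Q[n]$ and $0\notin p_d(\mathbb N)$. These data form an *instance*. Its size is the length of the list of all coefficients and initial values, written in binary. The instance is *positive* if $u_n\ge0$ for every $n$.

**Decidability:** For constant coefficients, positivity is decidable up to order 5 [15]. Recent preprints treat simple characteristic roots in every order; see [7]. For polynomial coefficients, Gerhold and Kauers [5] introduced a search for inductive proofs, whose termination was studied in [11]. Ibrahim and Salvy [9, 10] decided positivity for generic initial values when there is a unique simple dominant eigenvalue. Ibrahim [8] then allowed several simple dominant eigenvalues, by letting the contracted cone vary with $n$. Hagihara [6] has since treated some recurrences of order 3 with a multiple dominant eigenvalue.

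**Previous works:** The strongest complexity lower bounds that we know in the literature come from constant coefficients. There, positivity is hard for coNP [2] and for the universal theory of the reals [16]. Both classes lie in PSPACE, so these results do not unconditionally exclude polynomial algorithms or short certificates. The decidability result of [8] comes with no complexity bound.

**Contribution:** We prove that positivity is coNEXP-hard on a subclass of the instances decided in [8], the order being unbounded (Theorem 2). Thus no improvement of the cones, and no other method, can give a polynomial algorithm or polynomial-size proofs for that class (Corollary 1). With a unique simple dominant eigenvalue and the same normalization, the problem is in PSPACE (Proposition 4).

The reduction hides many integer unknowns in the single index $n$. They are read off the rotations $\lambda^n$ of the dominant eigenvalues by means of Hermite–Padé approximants. The sources of the classical ingredients are indicated where they are used.

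Section 2 defines the class of instances, and Section 3 illustrates the difficulty on an example. Sections 4 to 6 contain the steps of the reduction. The main theorem is in Section 7, and the comparison with one dominant eigenvalue is in Section 8.

## 2 Recurrences and their representations

### 2.1 Admissible instances

With $U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T}$, Eq. (1) reads $U_{n+1}=A(n)U_n$ for a companion matrix $A(n)$. The recurrence is of *Poincaré type* if $A(n)$ has a finite limit $A$. Its *eigenvalues* $\lambda_i$ are those of $A$, and the ones of largest modulus are *dominant*. We write $\lambda_{i,n}$ for the eigenvalues of $A(n)$.

**Theorem 1** (Ibrahim [8, Thm. 3 and Prop. 4], case of simple eigenvalues). *Positivity is decidable for instances of Poincaré type such that:*

- *the eigenvalues are simple, and several are dominant, including $\lambda_1>0$;*
- *the gap $\lambda_{1,n}-\max_{i\ne1}|\lambda_{i,n}|$ is eventually positive, and $\max_i|\lambda_{i,n+1}-\lambda_{i,n}|$ is negligible compared with it;*
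- *$U_n/\|U_n\|$ tends to a positive eigenvector of $A$ for $\lambda_1$.*

**Definition 1.** An instance of Poincaré type is *admissible* if:

1. $0\notin p_0p_d(\mathbb N)$, the eigenvalues are simple and nonzero, and several are dominant, including $\lambda_1=1$;
2. the gap is eventually at least $\gamma/n$ for some $\gamma>0$, and $\lambda_{i,n+1}-\lambda_{i,n}=O(n^{-2})$ for all $i$;
3. $u_n\to1$.

Admissible instances satisfy the hypotheses of Theorem 1.

### 2.2 Sizes

The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in the length $s$ of the current input, and $s$ is assumed large. Choosing a parameter "large enough, of size $\mathrm{poly}$" or "small enough, of the form $2^{-\mathrm{poly}}$" means fixing a polynomial that depends only on earlier choices. Norms are maximum norms unless stated otherwise.

We use two standard estimates.

- A nonzero algebraic number of degree and logarithmic height $\mathrm{poly}$ has modulus at least $2^{-\mathrm{poly}}$.
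- If $R\in\mathbb Q(n)$ has size $\mathrm{poly}$ and is finite on $\mathbb N\cup\{\infty\}$, then $|R|\le2^{\mathrm{poly}}$ on $\mathbb N$. If also $R(\infty)\ne0$, its nonzero values on $\mathbb N$ have modulus at least $2^{-\mathrm{poly}}$.

For the second one, the values at $n\le2^{\mathrm{poly}}$ are rationals of size $\mathrm{poly}$, and the others are close to $R(\infty)$.

### 2.3 Conversion to scalar form

A *representation* of a sequence writes it as $cZ_n$, with *states* $Z_{n+1}=M(n)Z_n$. Here $c$ and $Z_0$ are rational vectors, and $M\in\mathbb Q(n)^{d\times d}$ is finite and invertible on $\mathbb N\cup\{\infty\}$.

The representation is *simple* if the eigenvalues of $M(\infty)$ are simple and $c$ annihilates no eigenvector of $M(\infty)$. Each such eigenvalue $\lambda$ is then the limit of an eigenvalue $\lambda(1+\alpha/n+O(n^{-2}))$ of $M(n)$. We call $\alpha$ its *exponent*.

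Direct sums and Kronecker products represent sums and products of sequences. They preserve simplicity whenever the resulting eigenvalues are distinct. In a product, exponents add.

**Lemma 1.** *Consider a simple representation with bounded states and $cZ_n\to1$. Assume that it has several dominant eigenvalues, that one of them is 1 with exponent 0, and that the other dominant ones have exponents of negative real part. Given $K\ge1$ in unary, one can compute in polynomial time an admissible instance such that*
$$|u_n-cZ_n|\le(n+2)^{-K}\|Z_n\|\qquad(n\in\mathbb N).$$

*Proof.* We take $u_n=(c+\kappa e(n))Z_n$ for a small rational $\kappa>0$ and a row $e(n)$ vanishing at infinity. Then $U_n=\Omega_\kappa(n)Z_n$, where $\Omega_\kappa(n)$ has rows
$$(c+\kappa e(n+j))M(n+j-1)\cdots M(n),\qquad0\le j<d.$$
By simplicity, $\Omega_0(\infty)$ is invertible. Compute the set $\mathcal Z$ of zeros of $\det\Omega_0(n)$ in $\mathbb N$.

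On each maximal run $n_1,n_1+1,\dots$ of consecutive integers in $\mathcal Z+\{0,\dots,d-1\}$, prescribe
$$e(n)=(1,n,\dots,n^{d-1})\,\bigl(M(n-1)\cdots M(n_1)\bigr)^{-1}.$$
Interpolate these values with numerators of degree less than $d|\mathcal Z|$ over the denominator $(n+2)^{K+d|\mathcal Z|}$.

For $n\in\mathcal Z$, the coefficient of $\kappa^d$ in $\det\Omega_\kappa(n)$ is a Vandermonde determinant times a nonzero number. This polynomial in $\kappa$ therefore has no root in an interval $(0,2^{-\mathrm{poly}}]$. For $n\notin\mathcal Z$, Section 2.2 gives, uniformly in $n$,
$$|\det\Omega_0(n)|\ge2^{-\mathrm{poly}},\qquad|\det\Omega_\kappa(n)-\det\Omega_0(n)|\le2^{\mathrm{poly}}\kappa.$$
Hence a small $\kappa=2^{-\mathrm{poly}}$ makes $\Omega=\Omega_\kappa$ invertible on $\mathbb N\cup\{\infty\}$ and gives the error bound.

The companion matrix $A(n)=\Omega(n+1)M(n)\Omega(n)^{-1}$ is finite and invertible on $\mathbb N\cup\{\infty\}$. Since $\Omega(n+1)-\Omega(n)=O(n^{-2})$, it is conjugate to $M(n)+O(n^{-2})$. Its eigenvalues are thus analytic in $1/n$, with the same limits and exponents as those of $M(n)$. The three conditions of Definition 1 follow. ∎

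## 3 A doubly exponential delay

Let $\delta=2^{-s}$ and $\alpha=(-1+10i)\delta$, and put
$$u_n=1+\tfrac9{10}\operatorname{Re}\bigl((1+i)\,i^nw_n\bigr),\qquad w_n=\prod_{j=1}^n\Bigl(1+\frac\alpha j\Bigr).$$
This sequence has a simple representation with eigenvalues $1,i,-i$ and exponents $0,\alpha,\bar\alpha$. The determinant of $\Omega_0(n)$ is uniformly within $O(\delta)$ of a nonzero constant. So $(u_n)$ is itself an admissible instance, of order 3 and size $O(s)$.

With $H_n=\sum_{j\le n}1/j$, we have $w_n=\exp(\alpha H_n+O(\delta^2))$. While $\delta H_n\le1/200$, we get $|w_n-1|<0.06$ and hence $u_n>0$. When $\delta H_n$ is close to $\pi/40$, the number $\frac9{10}(1+i)w_n$ is close to $1.18i$, and one of four consecutive terms is negative. Thus a negative term exists, but not before the index $\exp(2^s/200-1)$.

A late negative term alone does not make a problem hard. However, such an index has exponentially many bits, which is enough to store an exponential witness. Fix a language $L\in\mathrm{NEXP}$ and a word $w$ of length $s$. The reduction proceeds as follows.

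> **Algorithm 1: Main steps of the reduction**
>
> 1. **Equations.** Express $w\in L$ by polynomial equations with no spurious rational solution of moderate height.
> 2. **Rotations.** Build a function $\Phi(n)$ that reads a rational point off $n$ and is negative when this point is a solution.
> 3. **Windows.** Add a tiny multiple of $\Phi$ to a nonnegative sequence that tends to 1 and almost vanishes near a few large indices.
> 4. **Separation.** Make the eigenvalues distinct and apply Lemma 1.

## 4 Equations with a gap in height

A *system* is a list of equations of the forms $z_a=1$, $z_a+z_b=z_c$ and $z_az_b=z_c$.

**Proposition 1.** *From $w$, one can compute in polynomial time a system $\mathcal S$ in $k$ unknowns, containing $z_1=1$, and a power of two $N\ge2^s$, written in binary, such that:*

1. *if $w\in L$, then $\mathcal S$ has an integer solution with $\|z\|\le2^N$;*
2. *if $w\notin L$, then every rational solution of $\mathcal S$ has a coordinate with denominator at least $2^{2^sN}$.*

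Steps 1 and 2 below give the NEXP-hardness of Diophantine systems with exponentially long solutions. We do not claim this as new; see the recent preprint [17]. Our argument combines the encoding of Manders and Adleman [13], the power of integer division [3], evaluation by remainders (see [12]) and the linearization of Shen [20]. Step 3 adds the gap. Its use of valuations is in the spirit of J. Robinson [19].

*Proof.* **1. Two divisibilities.** Pad $w$ to exponential length and apply a logarithmic-space reduction to Subset Sum [14]. This gives positive integers $c_1,\dots,c_m,t$ of total length $2^{\mathrm{poly}}$, whose bits are computable in polynomial space. We have $w\in L$ if and only if $t$ is a subset sum of the $c_j$.

Let $\mu$ be the least power of two exceeding $t+\sum c_j$, and let $q_j$ be the $j$th odd prime. Take an exponent $e=O(\log m\mu)$ with $3^e>2m\mu$, and put $\Pi=\prod q_j^e$. Let $b_j\le2\mu$ be the least positive integer prime to $q_j$ such that
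$$a_j:=b_j\Pi/q_j^e\equiv c_j\pmod\mu.$$
Then $H=\sum a_j$ is less than $\Pi$ and is prime to $\Pi$.

Consequently, $\Pi\mid x(H-x)$ holds exactly when $x\equiv0$ or $x\equiv a_j$ modulo each $q_j^e$. For $0\le x\le H$, this says that $x$ is a subset sum of the $a_j$. Thus
$$w\in L\iff\exists x\in\mathbb Z:\quad0\le x\le H,\quad\Pi\mid x(H-x),\quad\mu\mid x-t.\tag{2}$$
Iterated sums and products, division, and inversion modulo a power of two are computable in polylogarithmic space. So the bits of $H,\Pi,\mu,t$ are computable from $w$ in polynomial space.

**2. Defining the constants.** Let $Z$ be one of these four integers. Its $b$th bit is given by a quantified Boolean formula of size $\mathrm{poly}$, whose free variables are the binary digits $b_i$ of $b$. Let $v$ be the total number of variables, and let $f_0$ be the usual arithmetization of the quantifier-free part.

Write $f^0,f^1$ for the results of setting a variable $X$ to 0 and 1 in $f$. The operations
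$$(1-X)f^0+Xf^1,\qquad f^0f^1,\qquad f^0+f^1-f^0f^1,\qquad f^0+2^{2^i}f^1$$
respectively linearize in $X$, eliminate $\forall X$, eliminate $\exists X$, and perform the weighted sum over $X=b_i$. Linearize all the variables before each elimination. We obtain $\mathrm{poly}$ polynomials $f_0,f_1,\dots$, the last being the constant $Z$. Their total degrees are at most some $E=\mathrm{poly}$. The sums of the moduli of their coefficients are at most some $W_0=2^{2^{\mathrm{poly}}}$.

Put $W_{i+1}=W_i^{E+2}$. Assign to each $f_j$ a block of $v$ consecutive numbers $W_i$ with $i\ge1$, the blocks decreasing as $j$ increases. We evaluate each $f_j$ at its block, starting with a direct evaluation of $f_0$.

Suppose that $f_j$ is known at a point with one coordinate $W_i$ and the others in $[0,W_{i-1}]$. Replace $W_i$ by some $a\in[0,W_{i-1}]$. The value is unchanged modulo $W_i-a$, and the new value has modulus at most $W_0W_{i-1}^E<(W_i-a)/2$. It is therefore a centered remainder of the old value. With $v$ remainders, we obtain $f_j$ at any point whose coordinates are 0, 1 or members of the next block. Two such values give $f_{j+1}$ at its block.

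Thus $Z$ is computed by $\mathrm{poly}$ ring operations and remainders, on numbers of $2^{\mathrm{poly}}$ bits. A centered remainder $r$ of $x$ modulo $y$ is defined by $x=qy+r$ and $4r^2<y^2$. Inequalities are expressed by sums of four squares.

With (2), we obtain a system $\mathcal S_0$ that has no integer solution if $w\notin L$. If $w\in L$, it has one with $\|z\|<2^{N_0}$, where $2\le N_0\le2^{\mathrm{poly}}$ is a known power of two.

**3. Amplifying denominators.** Put
$$a=2^T=2^{s+1}N_0,\qquad b=a/2,\qquad N=2N_0b^T,$$
and define $h_0=N_0/2$ and $h_{t+1}=bh_t+N_0/2$. For each unknown $z$ of $\mathcal S_0$, add an unknown equal to $z^{b^T}$, and the equations
$$z^{(0)}=z,\qquad z^{(t)}=x_t+2^{h_t}y_t,\qquad z^{(t+1)}=x_t^a+z\,y_t^a\qquad(0\le t<T).$$
By repeated squaring, this takes $\mathrm{poly}$ equations. Call the result $\mathcal S$.

If $z$ is an integer with $|z|<2^{N_0}$, choose $x_t,y_t$ by Euclidean division. Induction gives $|z^{(t)}|\le2^{2h_t}$ and $|x_t|,|y_t|\le2^{h_t}$. Since $2h_T\le N$, the first assertion follows.

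If $w\notin L$, any rational solution has an original unknown $z$ with $v_p(z)<0$ for some prime $p$. There are two cases.

- If $a\mid v_p(z)$, then $v_p(z^{b^T})\le-ab^T$.
- Otherwise, nonzero terms $x_t^a$ and $zy_t^a$ have different valuations. Hence
$$v_p(z^{(t+1)})\le a\min\bigl(v_p(x_t),v_p(y_t)\bigr)\le a\,v_p(z^{(t)}),$$
and $v_p(z^{(T)})\le-a^T=-ab^T$.

As $ab^T=2^sN$, the second assertion follows. ∎

## 5 Reading the unknowns off rotations

Let $p$ be the least prime greater than $2k$. Let $y$ be a power of $p$, with $\mathrm{poly}$ bits, such that $y>2N+1$ and $y\ge2^{c_0k^3}$ for a large absolute constant $c_0$. Put
$$\theta_j=\arctan(j/y)\qquad(1\le j\le k).$$
The numbers $\mathrm e^{2i\theta_j}=(y+ij)/(y-ij)$ lie in $\mathbb Q(i)$.

### 5.1 Hermite–Padé approximants

Logarithms of numbers close to 1 have explicit, nearly optimal approximants [1, 18]. We need the following variant. For $0\le l\le k$, set
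$$f_l(x)=\frac{(x^2-y^2)^Nx^{2l}}{\prod_{j=0}^k(x^2+j^2)^{N+1}},\qquad R_l=\int_y^\infty f_l(x)\,dx.$$
Since $f_l$ is even, it decomposes as
$$f_l=H_l'+\sum_{j=1}^kP_{lj}\frac j{x^2+j^2},\qquad P_{lj}=2i\operatorname{Res}_{x=ij}f_l\in\mathbb Q,$$
where $H_l\in\mathbb Q(x)$ is odd and vanishes at infinity. With $P_{l0}=-H_l(y)$, we get
$$R_l=P_{l0}+\sum_{j=1}^kP_{lj}\theta_j.\tag{3}$$
Put $\Delta_0=\operatorname{lcm}(1,\dots,2N+1)\,(2k)!^{4N+3}$ and $\Delta=y\Delta_0$.

**Lemma 2.** *The matrix $P=(P_{lj})_{0\le l,j\le k}$ is invertible, $P_{00}\ne0$, and $\Delta P$ has integer entries. For some $\Lambda=2^{O(k^2N)}$ independent of $y$,*
$$|\Delta P_{lj}|\le\Lambda y^{2N+1},\qquad|\Delta R_l|\le\Lambda y^{-2kN}.$$

*Proof.* **1. Denominators and sizes.** Write
$$f_l=(x^2-y^2)^N\sum_{\alpha,h}\rho_{\alpha,h}(x-\alpha)^{-h},$$
where $\alpha\in\{0,\pm i,\dots,\pm ik\}$, with $h\le N+1$ for $\alpha\ne0$ and $h\le2N+2-2l$ for $\alpha=0$. The product of the distances from $\alpha=\pm ij$ to the other poles is $(k-j)!(k+j)!$, which divides $(2k)!$. Taylor expansion at $\alpha$ therefore shows that $(2k)!^{4N+3}\rho_{\alpha,h}\in\mathbb Z[i]$. Cauchy's estimate on $|x-\alpha|=1/2$ gives $|\rho_{\alpha,h}|\le2^{O(k^2N)}$.

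The polar part of $f_l$ at $\alpha$ is the sum of the terms
$$\rho_{\alpha,h}\binom Na\binom Nb(\alpha-y)^{N-a}(\alpha+y)^{N-b}(x-\alpha)^{a+b-h},\qquad a+b<h.$$
Those with $a+b=h-1$ give the residues. Each of the others contributes to $P_{l0}$ the amount
$$\pm\rho_{\alpha,h}\binom Na\binom Nb\frac{(y-\alpha)^{N+1-h+b}(y+\alpha)^{N-b}}{h-1-a-b}.$$
This is a polynomial in $y$ of degree at most $2N$, except when $l=0$, $\alpha=0$ and $h=2N+2$. In that case it is a multiple of $1/y$. The integrality and the bound on $\Delta P$ follow. The bound on $\Delta R_l$ follows from $0\le f_l(x)\le x^{-2kN-2}$ for $x\ge y$.

**2. The entry $P_{00}$.** The exceptional terms sum to
$$k!^{-2N-2}\int_y^\infty\frac{(x^2-y^2)^N}{x^{2N+2}}\,dx=\frac{4^N}{y\,k!^{2N+2}(2N+1)\binom{2N}N}.$$
This number has $p$-adic valuation at most $-v_p(y)$. The remaining terms sum to an element of $\Delta_0^{-1}\mathbb Z$, and $v_p(\Delta_0)<v_p(y)$. Hence $P_{00}\ne0$.

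**3. Invertibility.** A nontrivial relation between the rows of $P$ gives a nonzero combination $f$ of the $f_l$ such that $f=H'$, with $H$ odd and $H(y)=H(\infty)=0$. Then $H$ vanishes to order at least $N+1$ at $\pm y$. Its denominator divides $x^{2N+1}\prod_{j\ge1}(x^2+j^2)^N$. Thus $\deg H\ge1-2kN$, whereas $\deg H=\deg f+1\le-2kN-1$. This is a contradiction. ∎

Define a $k\times k$ matrix by
$$B_{lj}=P_{00}P_{lj}-P_{l0}P_{0j}\qquad(1\le l,j\le k).$$
The matrix $\Delta^2B$ has integer entries, bounded by $2^{\mathrm{poly}\cdot N}$.

**Lemma 3.** *There is an integer $C=\mathrm{poly}$ with the following property. For every nonzero $z\in\mathbb Z^k$ with $\|z\|\le2^N$, there are an integer $1\le n_0\le\mathrm e^{CN}$ and a vector $m\in\mathbb Z^k$ such that $Bm$ is a nonzero multiple of $z$ and*
$$\|n_0\theta-\pi m\|\le5\cdot2^{-5N}.$$

*Proof.* Let $(m_0,m')=\pm\operatorname{adj}(\Delta P)(0,z)$, with the sign chosen so that $m_0\ge0$. This is a nonzero integer vector of norm at most $2^{\mathrm{poly}\cdot N}$. Its image under $P$ is a nonzero multiple of $(0,z)$. Since $P_{00}\ne0$, the vector $Bm'$ is a nonzero multiple of $z$.

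By (3) and Cramer's rule, $m'_j-m_0\theta_j$ is, up to sign, a determinant. Its columns are $(\Delta R_l)_l$, the vector $(0,z)$, and $k-1$ columns of $\Delta P$. Therefore
$$\|m'-m_0\theta\|\le(k+1)!\,2^N\Lambda^ky^{k-1-2N}\le2^{-10N},$$
by the choice of $y$. In particular $m_0\ge1$.

Dirichlet's theorem gives integers $1\le q\le2^{5N}$ and $n_0$ with $|n_0-\pi qm_0|\le2^{-5N}$. Take $m=qm'$. ∎

### 5.2 A test function

The entries of $B$ are exponentially long, so the reduction cannot write them down. It describes them by integrals instead.

A *basic constant* is the real or imaginary part of
$$\int_0^1\prod_\nu(1-c_\nu t)^{e_\nu}\,dt.\tag{4}$$
Here there are $\mathrm{poly}$ factors, the $c_\nu\in\mathbb Q(i)$ have size $\mathrm{poly}$ and modulus less than 1, and the $e_\nu$ are integers with $|e_\nu|\le\mathrm{poly}\cdot N$.

A *monomial* is a sequence
$$\gamma_1\cdots\gamma_g\,(n+1)^a\operatorname{Re}(\tau\mu^n).$$
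Here the $\gamma_j$ are basic constants, $0\le a\le4$, and $\tau,\mu\in\mathbb Q(i)$ have size $\mathrm{poly}$, with $|\mu|=1$. The number $g$ is an absolute constant. Shorter products are padded with the basic constant 1.

**Proposition 2.** *One can compute in polynomial time a sum $\Phi$ of monomials such that:*

1. *if $w\in L$, there is an integer $1\le n_0\le\mathrm e^{CN}$ with $\Phi(hn_0)\le-1$ for all integers $1\le h\le2^{3N}$;*
2. *if $w\notin L$, then $\Phi(n)\ge1$ for all integers $0\le n\le\mathrm e^{(C+3)N}$.*

*Proof.* Throughout the proof, $n\le\mathrm e^{(C+3)N}$.

**1. An exact test.** Homogenize the equations of $\mathcal S$ into the quadratic forms
$$x_1(x_a-x_1),\qquad x_1(x_a+x_b-x_c),\qquad x_ax_b-x_1x_c.$$
Let $Q$ be the sum of their squares. Let $m(n)$ be a nearest integer vector to $n\theta/\pi$, and put $x(n)=\Delta^2Bm(n)\in\mathbb Z^k$. Then
$$\|x(n)\|\le2^{\mathrm{poly}\cdot N}<2^{2^sN}.$$

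If $w\notin L$, Proposition 1 shows that $x_1(n)=0$ or $Q(x(n))\ge1$. If $w\in L$, apply Lemma 3 to a solution $z$. For $n=hn_0$ with $1\le h\le2^{3N}$, we get $m(n)=hm$. Hence $x_1(n)\ne0$, $Q(x(n))=0$ and $\|n\theta-\pi m(n)\|\le2^{-N}$.

Put $\hat B=\pi^2B$ and $\kappa=\pi^3/\Delta^2\le1$, so that $\hat B\,\pi m(n)=\kappa x(n)$. Choose $\Gamma=2^{\mathrm{poly}\cdot N}$ exceeding $1/\kappa$ and all the $\|x(n)\|$. Define
$$F(v)=2-4\Gamma^2(\hat Bv)_1^2+4\Gamma^8Q(\hat Bv).$$
Then $F(\pi m(n))\ge2$ if $w\notin L$, and $F(\pi m(hn_0))\le-2$ if $w\in L$.

**2. Removing the rounding.** Let $D\ge4$ be even, and let $T_D$ be the Taylor polynomial of $\arcsin$ up to degree $D$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Treating $|\phi|\le\pi/4$ and $\pi/4<|\phi|\le\pi/2$ separately gives
$$\bigl|\phi-\tfrac12T_D(\sin2\phi)\bigr|\le\min\bigl(3,(2\sin\phi)^D\bigr)\qquad(|\phi|\le\pi/2).$$
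Set
$$v_j(n)=n\theta_j-\tfrac12T_D(\sin2n\theta_j),\qquad E(n)=\sum_j(2\sin n\theta_j)^D.$$
It follows that $\|v(n)-\pi m(n)\|\le\min(3,E(n))$.

Choose a Lipschitz constant $\Gamma'=2^{\mathrm{poly}\cdot N}$ for $F$ on the cube of radius $\mathrm e^{(C+3)N}+3$. It does not depend on $D$. The function $\Phi_0(n)=F(v(n))+\Gamma'E(n)$ satisfies
$$F(\pi m(n))\le\Phi_0(n)\le F(\pi m(n))+2\Gamma'E(n).$$
Take $D=\mathrm{poly}$ such that $2\Gamma'k\,2^{(1-N)D}\le1/2$. Then $\Phi_0(n)\ge2$ if $w\notin L$, and $\Phi_0(hn_0)\le-3/2$ if $w\in L$.

**3. The constants.** By (3), $\Phi_0$ is a polynomial of bounded degree in the following quantities:

- the index $n$, in which its degree is at most 4;
- $2k$ Laurent polynomials in the $\mathrm e^{2in\theta_j}$, each with $\mathrm{poly}$ terms;
- the constants $\Gamma,\Gamma',\pi,\theta_j,R_l$ and $\pi P_{lj}$ with $j\ge1$.

We express the latter as polynomials of bounded degree in basic constants.

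The numbers $\theta_j$ and $\pi=4\arctan\frac12+4\arctan\frac13$ are immediate. Powers are obtained from
$$(1-c)^e=1-ec\int_0^1(1-ct)^{e-1}\,dt.$$
With $c=1/2$, this gives $\Gamma$ and $\Gamma'$. It also gives $\gamma^N$ for any nonzero $\gamma\in\mathbb Q(i)$ of size $\mathrm{poly}$, since $\gamma=i^a2^b(1-c)$ with $|c|<1$.

Now take points $x_0,x_1\in\mathbb Q(i)$ of size $\mathrm{poly}$, with $|x_1-x_0|$ smaller than the distance from $x_0$ to the zeros and poles of $f_l$. The integral of $f_l$ from $x_0$ to $x_1$ is $(x_1-x_0)f_l(x_0)$ times an integral (4). Moreover $f_l(x_0)=\gamma_0\gamma^N$, with $\gamma_0,\gamma$ of size $\mathrm{poly}$.

The number $\pi P_{lj}$ is the integral of $f_l$ around the square with vertices $ij+i^a/4$, $0\le a\le3$. Split the square into the eight segments from a vertex to the midpoint of an adjacent side. Each of them is of the preceding kind.

Finally,
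$$R_l=\int_0^1\frac{y^{2l-1}(1-t^2)^Nt^{2kN+2k-2l}}{\prod_{j=1}^k(y^2+j^2t^2)^{N+1}}\,dt.$$
Restricting this integral to $[\varepsilon_0,1-\varepsilon_0]$ changes it by at most $(2\varepsilon_0)^N$. For a small $\varepsilon_0=2^{-\mathrm{poly}}$, this changes $\Phi_0(n)$ by at most $1/2$. The restricted integral splits into two segments starting at $t=1/2$, which are handled as above.

Let $\Phi$ be the function obtained after this replacement. As all degrees are bounded, it expands into $\mathrm{poly}$ monomials. ∎

## 6 A sequence that tends to 1

### 6.1 Constants as limits

**Lemma 4.** *Let $\gamma$ be a basic constant, and let $\Sigma\subset\mathbb Q(i)\setminus\{0\}$ be a nonempty set of total size $\mathrm{poly}$. One can compute in polynomial time a simple representation of a sequence $\gamma^{(n)}$ such that:*

1. *its eigenvalues lie in $\mathbb Q(i)$, and their products with the elements of $\Sigma$ are pairwise distinct;*
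2. *its only dominant eigenvalue is 1, with exponent 0;*
3. *its states have norm at most $2\min\bigl(\binom{n+\mathcal E}n,2^{\mathrm{poly}\cdot N}\bigr)$, for some $\mathcal E\le\mathrm{poly}\cdot N$;*
4. *$|\gamma^{(n)}-\gamma|\le2^{-N^2}$ for $n\ge2^N$.*

*Proof.* Merge factors so that the $c_\nu$ in (4) are distinct and nonzero. Add $c_0=0$ with exponent $e_0=-2-\sum e_\nu$. The substitution $t=\omega x/(1-(1-\omega)x)$ turns (4) into
$$\omega\int_0^1\varphi(x)\,dx,\qquad\varphi(x)=\prod_{\nu\ge0}(1-c'_\nu x)^{e_\nu},\qquad c'_\nu=1-\omega(1-c_\nu).$$
By analytic continuation from real $\omega$, this holds in the disk $|1-\omega|\le(1-\max|c_\nu|)/4$. There, all the $|c'_\nu|$ are at most some $\rho\le1-2^{-\mathrm{poly}}$.

We require that $c'_\nu\ne0$, and that the products of $1,c'_\nu,\overline{c'_\nu}$ with the elements of $\Sigma$ be distinct. The numbers $1-c_\nu$ are distinct and nonzero. So each of these $\mathrm{poly}$ conditions excludes at most one real line of values of $\omega$. A line meets a parabola at most twice. Testing $\mathrm{poly}$ points $1+r+ir^2$, with $r$ small and rational, therefore finds a suitable $\omega$.

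Let $\varphi_n$ and $\varphi_{\nu,n}$ be the Taylor coefficients of $\varphi$ and $\varphi/(1-c'_\nu x)$. They satisfy
$$\varphi_{n+1}=-\frac1{n+1}\sum_\nu e_\nu c'_\nu\varphi_{\nu,n},\qquad\varphi_{\nu,n+1}=c'_\nu\varphi_{\nu,n}+\varphi_{n+1}.$$
This linear recurrence for $(\varphi_{\nu,n})_\nu$ has determinant $(1+\frac2{n+1})\prod c'_\nu\ne0$.

The state consists of the real and imaginary parts of the $\varphi_{\nu,n}$, together with $S_n$, the appropriate part of $\omega\sum_{j\le n}\varphi_j/(j+1)$. The output is
$$\gamma^{(n)}=S_n+\sum_\nu\operatorname{Re}\varphi_{\nu,n}.$$
The transition matrix is block triangular, with diagonal entry 1 for $S_n$. Its limit is block diagonal, with eigenvalues $1,c'_\nu,\overline{c'_\nu}$. This gives simplicity and the first two assertions.

With $\mathcal E=\sum|e_\nu|$, the series $(1-\rho x)^{-\mathcal E}$ majorizes $\varphi$. Hence
$$|\varphi_{\nu,n}|\le\sum_{j\le n}|\varphi_j|\le\min\Bigl(\tbinom{n+\mathcal E}n,(1-\rho)^{-\mathcal E}\Bigr).$$
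Also, $|\varphi_n|$ and $|\varphi_{\nu,n}|$ are at most $\rho^{n/2}(1-\sqrt\rho)^{-\mathcal E-1}$. Since $N\ge2^s$, the last two assertions follow. ∎

### 6.2 Windows

For $0<\delta<1$, put $\xi_n=\prod_{j=1}^nj/(j+\delta)$. This sequence has eigenvalue 1 and exponent $-\delta$, and $\xi_n\ge1/(n+1)$.

**Proposition 3.** *One can compute in polynomial time $\delta$, an integer $K=\mathrm{poly}$, and a sequence $G_n=1+t_1(n)+\dots+t_\beta(n)$ such that:*

1. *$|t_b(n)|\le3\xi_n$ for all $b$ and $n$;*
2. *each $t_b$ is given by a simple representation with states bounded by $2^{\mathrm{poly}}$, whose eigenvalues lie in $\mathbb Q(i)$ and have modulus at most 1, those of modulus 1 having negative exponents;*
3. *if $w\notin L$, then $G_n\ge(n+2)^{-K}$ for all $n$;*
4. *if $w\in L$, every positive integer $r\le2^{N/4}$ has a multiple $n$ with $G_n\le-(n+2)^{-K}$.*

*Proof.* **1. Damping the test function.** In each monomial of $\Phi$, represent $\operatorname{Re}(\tau\mu^n)$ by a rotation, or by a scalar if $\mu$ is real. Replace $\gamma_1,\dots,\gamma_g$ in turn by the sequences of Lemma 4, taking for $\Sigma$ the spectrum of the product built so far. Call the resulting sum $\tilde\Phi$. On the interval
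$$I=[2^N,\mathrm e^{(C+2)N}],$$
we have $|\tilde\Phi-\Phi|\le1/2$.

For a large integer $J=\mathrm{poly}\cdot N$, put
$$\eta_n=\prod_{j=1}^n(1+J^2/j^2)^{-1},\qquad\Theta_n=\eta_n^g\,(n+1)^{-5}\,\tilde\Phi(n).$$
For $n\le J$ we have $\eta_n\le\binom{n+J}n^{-1}$, and for $n\ge J$ we have $\eta_n\le2^{-J}$. So $\eta_n$ times any state from Lemma 4 has norm at most 2.

Each summand of $\Theta$ therefore has a simple representation with states bounded by $2^{\mathrm{poly}}/(n+1)$. Its eigenvalues of modulus 1 have exponent $a-5<0$.

On the other hand, $\eta_n\ge\pi J/\sinh\pi J\ge\mathrm e^{-\pi J}$. Thus there is an integer $K_0=\mathrm{poly}$ such that, for $n\in I$,
$$\Phi(n)\ge1\Rightarrow\Theta_n\ge2^{-K_0N},\qquad\Phi(n)\le-1\Rightarrow\Theta_n\le-2^{-K_0N}.\tag{5}$$

**2. Small coefficients with zeros of high order.** Let $D'\in\{K_0+3,K_0+4\}$ be even, and put $E=(C+1)D'$. Consider
$$\psi(X)=\binom{2E}E^{-1}\sum_{j=-E}^E(-1)^j\binom{2E}{E+j}X^{j^2}.$$
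We have $\psi(0)=1$, and the coefficients of $\psi$ have modulus at most 2. For $l<E$, the value of $(X\,d/dX)^l\psi$ at 1 is proportional to a $2E$th difference of $j^{2l}$, so it vanishes. Hence $\psi=(1-X)^ES(X)$ for a polynomial $S$.

Since $\psi$ has only $E+1$ monomials, Descartes' rule shows that $S$ has no positive root. Therefore $2^{-\mathrm{poly}}\le S\le2^{\mathrm{poly}}$ on $[0,1]$.

Now spread out the multiple zero, by setting
$$\Psi(X)=S(X)\prod_{l=1}^{C+1}\bigl(1-(1+\delta lN)X\bigr)^{D'}.$$
Then $\Psi(0)=1$ and $\Psi\ge0$ on $[0,1]$. Choose $\delta=2^{-\mathrm{poly}}$ so small that the coefficients of $\Psi$ have modulus at most 3, and that
$$\mathrm e^{\delta(C+4)N}\le1+\frac1{(C+4)N}.$$

**3. Locating the zeros.** Put $\ell_n=(\xi_n^{-1}-1)/\delta=\sum_{j\le n}1/(j\xi_{j-1})$. For all $n\ge1$ we have $\ell_n\ge\ln n$. For $1\le n\le\mathrm e^{(C+3)N}$, the choice of $\delta$ gives $\ell_n\le\ln n+2$ and $\ell_n-\ell_{n-1}\le2/n$. Moreover,
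$$1-(1+\delta lN)\xi_n=\delta\xi_n(\ell_n-lN).\tag{6}$$

If $n\notin I$, then $|\ell_n-lN|\ge1$ for all $1\le l\le C+1$. The quantity (6) then has modulus at least $\delta/2$: use its right side if $\xi_n\ge1/2$, and its left side otherwise. Hence $\Psi(\xi_n)\ge\sigma_0$ outside $I$, for some $\sigma_0=2^{-\mathrm{poly}}$.

Choose $\varepsilon=2^{-\mathrm{poly}}$ such that $|\varepsilon\Theta_n|\le\sigma_0/2$ and each summand of $\varepsilon\Theta_n$ has modulus at most $1/(n+1)$. Define
$$G_n=\Psi(\xi_n)+\varepsilon\Theta_n.$$
Let the $t_b$ be the nonconstant terms of $\Psi(\xi_n)$ and the summands of $\varepsilon\Theta_n$. The first two assertions hold.

**4. Signs.** If $w\notin L$, then $G_n\ge\sigma_0/2$ outside $I$. On $I$, (5) gives $G_n\ge\varepsilon n^{-K_0}$. This proves the third assertion for a large enough $K$.

If $w\in L$, take $n_0$ from Proposition 2, and choose $1\le l\le C+1$ with
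$$\mathrm e^{(l-2)N}<n_0\le\mathrm e^{(l-1)N}.$$
Let $\nu$ be the first index with $\ell_\nu\ge lN$, so that $\mathrm e^{lN-2}\le\nu\le\mathrm e^{lN}+1$. Let $n\ge\nu$ be the first multiple of $rn_0$. Then $n\le2\nu$, $n\in I$ and $n/n_0\le4\mathrm e^{2N}\le2^{3N}$. Thus $\Phi(n)\le-1$.

Furthermore,
$$0\le\ell_n-lN\le2rn_0/\nu\le2r\,\mathrm e^{2-N}\le2^{-N}.$$
The other linear factors of $\Psi(\xi_n)$ have modulus at most 1, and $S\le2^N$. Hence $\Psi(\xi_n)\le2^{-(K_0+2)N}$. Since $\varepsilon\ge2^{-N}$, (5) gives $G_n\le-\frac\varepsilon2n^{-K_0}$. This proves the last assertion. ∎

## 7 Several simple dominant eigenvalues

**Theorem 2.** *For every $L\in\mathrm{NEXP}$, there is a polynomial-time map from words $w$ to admissible instances such that $u_n>0$ for all $n$ if $w\notin L$, and $u_n<0$ for some $n$ if $w\in L$. In particular, positivity is coNEXP-hard on the class of Theorem 1.*

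*Proof.* The summands of $G_n$ may share eigenvalues. We separate them by roots of unity.

For an odd prime $r$, let $\chi_r(n)$ be 1 if $r\mid n$, and $-1/(r-1)$ otherwise. The companion matrix of the $r$th cyclotomic polynomial gives a simple representation of $\chi_r$. Its eigenvalues are the primitive $r$th roots of unity, with exponent 0.

Choose primes $5\le r_1<\dots<r_\beta<r_0\le\mathrm{poly}$ with $r_0>24\beta$. Put
$$G'_n=1+\sum_{b=1}^\beta\Bigl(\chi_{r_b}(n)\,t_b(n)+6\xi_n\bigl(1-\chi_3(n)\chi_{r_b}(n)\bigr)\Bigr),$$
$$u'_n=1+\chi_{r_0}(n)\,(G'_n-1).$$

If $r_b\mid n$, the $b$th summand is at least $t_b(n)$. If $r_b\nmid n$, its first part differs from $t_b(n)$ by at most $\frac{15}4\xi_n$, while its second part is at least $\frac{21}4\xi_n$. So $G'_n\ge G_n$ for all $n$. Also $|G'_n-1|\le12\beta\xi_n$. It follows that $u'_n\to1$, and that:

- $u'_n\ge1/2$ if $r_0\nmid n$;
- $u'_n\ge G_n$ if $r_0\mid n$;
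- $u'_n=G_n$ if $n$ is a multiple of $r=3r_0r_1\cdots r_\beta$.

Since $r\le2^{\mathrm{poly}}\le2^{N/4}$, assertions 3 and 4 of Proposition 3 yield the following. If $w\notin L$, then $u'_n\ge(n+2)^{-K}$ for all $n$. If $w\in L$, then $u'_n\le-(n+2)^{-K}$ for some $n$.

Represent $u'$ as the direct sum of the sequences
$$1,\qquad6\beta\,\chi_{r_0}\xi,\qquad\chi_{r_0}\chi_{r_b}t_b,\qquad-6\,\chi_{r_0}\chi_{r_b}\chi_3\,\xi\qquad(1\le b\le\beta).$$
Their eigenvalues are nonzero elements of $\mathbb Q(i)$ times roots of unity, of exact orders $1$, $r_0$, $r_0r_b$ and $3r_0r_b$ respectively. The field $\mathbb Q(i)$ contains no nontrivial root of unity of odd order. So all these eigenvalues are distinct, and the representation is simple.

This representation has size $\mathrm{poly}$ and states bounded by $2^{\mathrm{poly}}$. It has several dominant eigenvalues. The eigenvalue 1 has exponent 0, and the other dominant ones have negative exponents. Lemma 1, with a large enough polynomial exponent, produces an admissible instance with $|u_n-u'_n|<(n+2)^{-K}$ for all $n$. This instance has the required signs.

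The finitely many words that are too short for our estimates are sent to two fixed instances. One may use the example of Section 3, and the same example with $9/10$ replaced by $1/10$, which is strictly positive. ∎

A *proof system* is a polynomial-time test on pairs (instance, certificate) that never accepts an admissible instance that is not positive.

**Corollary 1.** *There is an absolute constant $\epsilon>0$ such that, with $\sigma$ denoting the size of an instance:*

1. *every algorithm deciding positivity of admissible instances takes more than $2^{\sigma^\epsilon}$ steps on infinitely many of them;*
2. *in every proof system, infinitely many positive admissible instances have no certificate of length at most $2^{\sigma^\epsilon}$.*

*Proof.* Let $L$ be the set of words $w$ that encode, with padding allowed, a nondeterministic machine accepting $w$ within $2^{|w|^2}$ steps. Then $L\in\mathrm{NEXP}$. By diagonalization, its complement is not in $\mathrm{NTIME}(2^{O(s)})$.

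Theorem 2 maps words of length $s\ge2$ to instances of size at most $s^c$, for some constant $c$. Take $\epsilon=1/c$. If either assertion failed, running the algorithm or guessing a certificate would put the complement of $L$ in $\mathrm{NTIME}(2^{O(s)})$. ∎

The second assertion applies to cones of any shape, to inductions in the style of [5], and to analytic proofs, as soon as they are written in a form that can be checked in polynomial time.

## 8 Comparison with one dominant eigenvalue

**Proposition 4.** *Consider instances of Poincaré type and size $s$, such that 1 is the only dominant eigenvalue, this eigenvalue is simple, and $u_n\to1$. Then $u_n>0$ for all $n\ge2^{\mathrm{poly}}$, and positivity is decidable in polynomial space.*

*Proof.* We use Euclidean norms. The other eigenvalues have modulus at most $1-4\gamma$, with $\gamma\ge2^{-\mathrm{poly}}$.

Take a basis made of $(1,\dots,1)^{\mathsf T}$ and a diagonally rescaled Schur basis of the invariant complement. In this basis $A=\operatorname{diag}(1,A')$, with $\|A'\|\le1-3\gamma$. The change of basis and its inverse have norm at most $2^{\mathrm{poly}}$. Since $\|(1-A')^{-1}\|\le2^{\mathrm{poly}}$, a further change of basis $\mathrm{Id}+X/n$, with $\|X\|\le2^{\mathrm{poly}}$, removes the off-diagonal blocks of order $1/n$.

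Let $(a_n,b_n)$ be the new coordinates of $U_n$. For some $\beta=2^{\mathrm{poly}}$ and all $n\ge\beta$, the operator is
$$\operatorname{diag}(1+\alpha/n,\;A'+A''/n)+E_n,\qquad\|A''\|\le\beta,\quad\|E_n\|\le\beta/n^2.$$
The convergence $(a_n,b_n)\to(1,0)$ forces $\alpha=0$.

Write $x_n=\|(a_n,b_n)\|$. Beyond some $n_1=2^{\mathrm{poly}}$, we have $x_{n+1}\le(1+\beta/n^2)x_n$, so $x_m\le2x_n$ for $m\ge n$. Summing the increments of $a$ from $n$ to infinity gives
$$|a_n-1|\le4\beta x_n/n.$$
Hence $x_n\le2(1+\|b_n\|)$, and therefore
$$\|b_{n+1}\|\le(1-\gamma)\|b_n\|+2\beta/n^2.$$
Since $\|b_{n_1}\|\le2^{2^{\mathrm{poly}}}$, both $\|b_n\|$ and $|a_n-1|$ stay below any prescribed $2^{-\mathrm{poly}}$ from an index $2^{\mathrm{poly}}$ on. From that index on, $|u_n-1|<1$.

Each earlier term is given by a product of $2^{\mathrm{poly}}$ matrices of size $\mathrm{poly}$. Iterated matrix products are computable in polylogarithmic space [4], so all their signs can be checked in space $\mathrm{poly}$. ∎

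## 9 Conclusion

The extension from one to several simple dominant eigenvalues in [8] preserves decidability, but its cost cannot be made polynomial. For sequences tending to 1 with dominant eigenvalue 1, the first negative index can grow from singly to doubly exponential, already at order 3. In unbounded order, the problem goes from membership in PSPACE to coNEXP-hardness.

Our reduction uses recurrences of unbounded order, and it relies on polynomial coefficients to produce the Hermite–Padé approximants. It therefore gives no complexity lower bound at fixed order or for constant coefficients. We also do not prove a matching upper bound: whether positivity of admissible instances is in coNEXP remains open.

## References

[1] A. Baker. Approximations to the logarithms of certain rational numbers. *Acta Arith.* 10, 1964.

[2] P. C. Bell, J.-C. Delvenne, R. M. Jungers, V. D. Blondel. The continuous Skolem–Pisot problem. *Theoret. Comput. Sci.* 411, 2010.

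[3] A. Bertoni, G. Mauri, N. Sabadini. Simulations among classes of random access machines and equivalence among numbers succinctly represented. *Ann. Discrete Math.* 25, 1985.

[4] S. A. Cook. A taxonomy of problems with fast parallel algorithms. *Inform. and Control* 64, 1985.

[5] S. Gerhold, M. Kauers. A procedure for proving special function inequalities involving a discrete parameter. ISSAC 2005.

[6] F. Hagihara. Positivity proofs for third-order holonomic sequences via differences scaled by rational functions. arXiv:2611.10920.

[7] K. He, W. Jian. Effective noncancellation and positivity for simple linear recurrences. arXiv:2612.20630.

[8] A. Ibrahim. Positivity proofs for linear recurrences with several dominant eigenvalues. ISSAC 2025. arXiv:2503.14264.

[9] A. Ibrahim, B. Salvy. Positivity certificates for linear recurrences. SODA 2024.

[10] A. Ibrahim, B. Salvy. Positivity proofs for linear recurrences through contracted cones. arXiv:2412.08576.

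[11] M. Kauers, V. Pillwein. When can we detect that a P-finite sequence is positive? ISSAC 2010.

[12] K. Lürwer-Brüggemeier, M. Ziegler. On faster integer calculations using non-arithmetic primitives. Unconventional Computation 2008.

[13] K. Manders, L. Adleman. NP-complete decision problems for binary quadratics. *J. Comput. System Sci.* 16, 1978.

[14] C. H. Papadimitriou. *Computational Complexity*. Addison-Wesley, 1994.

[15] J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA 2014.

[16] J. Ouaknine, J. Worrell. Ultimate positivity is decidable for simple linear recurrence sequences. ICALP 2014.

[17] Prequadratic Diophantine satisfiability is NEXPTIME-complete. Preprint, arXiv:2612.34346.

[18] G. Rhin, P. Toffin. Approximants de Padé simultanés de logarithmes. *J. Number Theory* 24, 1986.

[19] J. Robinson. Definability and decision problems in arithmetic. *J. Symbolic Logic* 14, 1949.

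[20] A. Shen. IP = PSPACE: simplified proof. *J. ACM* 39, 1992.
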